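\documentclass[11pt,reqno,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newenvironment{proof}{\noindent Proof:}{\quad\hfill$\Box$\vspace{2ex}}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bt}{{\bf t}}
\newcommand{\vc}{\boldsymbol{c}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fz}{f_{\bz,\lambda}}
\newcommand{\cz}{\vc_{\bz,\lambda}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

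\title{Exact Learning Rates for $\ell^1$-Regularized Least Square Regression\\ in Reproducing Kernel Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the learning rate of $\ell^1$-regularized least square regression with a positive-definite kernel whose reproducing kernel Banach space satisfies the linear representer theorem. The representer theorem turns out to be equivalent to a maximum principle for the estimator. This leads to the rate $m^{-2s\beta/(2s\beta+1)}$ for every source exponent $0<s\le1$, with no truncation of the estimator and no logarithmic factor. Here $\beta=1+\alpha/\eta$, where $\alpha$ is the H\"older exponent of the kernel and $\eta$ is the covering exponent of the input space. For every such kernel for which these exponents are sharp, the rate is minimax optimal, and the scheme saturates at $s=1$. Without the representer theorem, the same rate holds for all kernels if and only if $s\ge1-1/(2\beta)$.

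\vspace*{0.2cm}

\noindent{\bf Keywords}: reproducing kernel Banach spaces, $\ell^1$-regularization, learning rate, maximum principle, minimax optimality, saturation
\end{abstract}

\section{Introduction}

Song and Zhang \cite{SZ} used a reproducing kernel Banach space (RKBS) with the $\ell^1$ norm to bound the learning rate of $\ell^1$-regularized least square regression. In this paper we find the exact rate under their assumptions. We also determine when that rate survives the loss of their key assumption, the linear representer theorem.

Let $(X,d)$ be a compact metric space, and let $K$ be a symmetric positive semi-definite kernel on $X$. Write $k_x:=K(x,\cdot)$, and let $\cN(X,r)$ be the covering number of $X$ by balls of radius $r$. As in \cite{SZ}, we assume throughout that, for some $\alpha,\eta>0$,
\begin{equation}\label{standing}
|K(x,t)-K(x,t')|\le C_\alpha d(t,t')^\alpha\quad(x,t,t'\in X),\qquad \cN(X,r)\le C_\eta r^{-\eta}\quad(0<r\le1).
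\end{equation}
A sample $\bz=\{(x_j,y_j)\}_{j=1}^m$ is drawn independently from a probability measure $\rho$ on $X\times\bR$. Put
$$
\cE(f):=\int(f(x)-y)^2d\rho,\qquad \cE_\bz(f):=\frac1m\sum_{j=1}^m(f(x_j)-y_j)^2 .
$$
For $\lambda>0$, the scheme under study is
\begin{equation}\label{scheme}
\cz\in\arg\min_{\vc\in\bR^m}\Bigl\{\cE_\bz\Bigl(\sum_{j=1}^mc_jk_{x_j}\Bigr)+\lambda\|\vc\|_1\Bigr\},\qquad \fz:=\sum_{j=1}^m(\cz)_jk_{x_j}.
\end{equation}
Its error is $\cE(\fz)-\cE(f_\rho)=\|\fz-f_\rho\|_\rho^2$, where $f_\rho(x):=\bE(y\,|\,x)$ and $\|\cdot\|_\rho$ is the $L^2$ norm for the marginal $\rho_X$. Let $L_Kf:=\int_Xk_tf(t)d\rho_X(t)$. For fixed $M,R>0$, denote by $\cP_s$ the class of all $\rho$ such that
$$
|y|\le M\mbox{ almost surely},\qquad f_\rho=L_K^sh\ \mbox{ with }\|h\|_\rho\le R .
$$
No condition is placed on $\rho_X$. We set $\bar s:=\min\{s,1\}$ and $\beta:=1+\alpha/\eta$.

For pairwise distinct points $\bt=(t_1,\dots,t_n)$, let $K[\bt]$ be the matrix $(K(t_i,t_j))$ and $K_\bt(x)$ the column vector $(K(t_i,x))$. We call $K$ {\it admissible} if for every such $\bt$ the matrix $K[\bt]$ is nonsingular and
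\begin{equation}\label{admissible}
\|K[\bt]^{-1}K_\bt(x)\|_1\le1\quad\mbox{for all }x\in X .
\end{equation}
This condition characterizes the linear representer theorem \cite{SZ,SZH}; see \cite{WSZ} for $\ell^p$ analogues. The main theorem of \cite{SZ}, which sharpens \cite{XZ}, concerns admissible kernels whose sections span a dense subspace of $C(X)$. It bounds the error, with confidence $1-\delta$, by
\begin{equation}\label{oldrate}
C\,m^{-\frac{\bar s}{1+2\bar s}\cdot\frac{\alpha}{\alpha+\eta}}\log\frac{2+2m}\delta .
\end{equation}

Further estimates for (\ref{scheme}) were obtained in \cite{SFZ,Shi,GS,SHFS}. The sharper ones apply to $\pi\fz$, where $\pi$ truncates values to $[-M,M]$. The best known to us is due to Shi, Huang, Feng and Suykens \cite{SHFS}, whose kernels need not be positive-definite. For convex domains in $\bR^\eta$, $\alpha\le1$ and $s=1$, it gives any exponent below $1-\frac1{2\beta}$. For a related boosting algorithm with an $\ell^1$ constraint, Wang, Guo and Lin \cite{WGL} obtain the exponent $1-\frac1{\beta+1}$ when $s=1$ and the eigenvalues of $L_K$ decay like $j^{-\beta}$. Under that decay, the benchmark set by kernel ridge regression \cite{CD,SHS} is
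\begin{equation}\label{gamma}
\gamma(s):=\frac{2\bar s\beta}{2\bar s\beta+1},\qquad\mbox{so that}\quad\gamma(1)=1-\frac1{2\beta+1}.
\end{equation}
Optimal rates for penalties of $\ell^1$ type are known in other settings, such as splines on an interval \cite{MvdG} and inverse problems on a fixed sequence space with a weighted bi-Lipschitz forward map \cite{RBHR}.

We prove three results.
\begin{itemize}
\item[--] For admissible $K$, the untruncated estimator has error $O(m^{-\gamma(s)}+m^{-1}\log\frac2\delta)$ for every $s>0$ (Theorem \ref{main}). The exponent is always more than twice that in (\ref{oldrate}), and denseness is not needed.
\item[--] This rate is exact for {\it every} admissible kernel for which the ratio $\alpha/\eta$ is sharp (Theorem \ref{lower}). For $s\le1$ no algorithm does better on $\cP_s$. For $s>1$ no choice of $\lambda$ does better, even one that depends on $\bz$ and $\rho$.
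\item[--] Without admissibility, a rate faster than (\ref{oldrate}) still holds for all $s$ (Theorem \ref{general}). The exponent $\gamma(s)$ persists if $s\ge1-\frac1{2\beta}$, and it can fail for every smaller $s$ (Proposition \ref{counter}).
\end{itemize}
For example, take $K(x,t)=e^{-|x-t|}$ on $[0,1]$ and $s=1$. The exponent is $1/6$ in \cite{SZ} and just below $3/4$ in \cite{SHFS}. Its exact value is $4/5$.

In \cite{SZ}, the representer theorem serves to remove the hypothesis error. We show in Section 2 that it also controls the sampling error, because it forces $\|\fz\|_\infty\le M$ for every $\lambda$. Section 3 combines this fact with an entropy estimate to obtain the learning rate. Section 4 contains the lower bounds, and Section 5 treats general kernels.

Below, $C$ and $c$ denote positive constants depending only on $X,K,\alpha,\eta,s,M,R$. We write $\tau:=\log(2/\delta)$ for $0<\delta<1$. A fixed number of statements with confidence $1-\delta$ can be combined at the cost of a constant factor in $\tau$, and we do so without comment.

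\section{A Maximum Principle in RKBS with the $\ell^1$ Norm}

Let $\cH_K$ be the reproducing kernel Hilbert space of $K$, with norm $\|\cdot\|_K$, and let $\kappa:=\max_x\|k_x\|_K$. The RKBS of \cite{SZ} is
$$
\cB:=\Bigl\{\int_Xk_t\,d\nu(t):\ \nu\mbox{ a finite signed Borel measure on }X\Bigr\}\subseteq\cH_K .
$$
Since we do not assume denseness, we define $\|f\|_\cB$ as the infimum of the total variation $\|\nu\|$ over the measures representing $f$. Thus $\|\fz\|_\cB\le\|\cz\|_1$ and $\|L_K\varphi\|_\cB\le\|\varphi\|_\rho$.

For admissible $K$, we use the representer theorem of \cite{SZ} in the form
\begin{equation}\label{representer}
\cE_\bz(\fz)+\lambda\|\cz\|_1\le\cE_\bz(g)+\lambda\|g\|_\cB\quad\mbox{for all }g\in\cB .
\end{equation}
To see this, let $\bt$ list the distinct sampling points and let $\nu$ represent $g$. The function with coefficient vector $\int K[\bt]^{-1}K_\bt(x)d\nu(x)$ agrees with $g$ on $\bt$, and by (\ref{admissible}) this vector has $\ell^1$ norm at most $\|\nu\|$.

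Admissibility has three further consequences.

\begin{lem}\label{dominance}
Let $K$ be admissible, let $\bt$ consist of distinct points, and put $A:=K[\bt]^{-1}$ and $f:=\sum_ia_ik_{t_i}$. Then
\begin{itemize}
\item[(i)] $A_{ii}\ge\sum_{j\ne i}|A_{ij}|$ for all $i$;
\item[(ii)] $\|f\|_\infty=\max_i|f(t_i)|$;
\item[(iii)] $a_if(t_i)\ge0$ whenever $|f(t_i)|=\max_j|f(t_j)|$.
\end{itemize}
\end{lem}
\begin{proof}
The matrix $A$ is symmetric and positive definite. Let $\bt'$ be $\bt$ with $t_i$ removed. The $i$th column of $K[\bt]A=I$, without its $i$th entry, gives
$$
(A_{ji})_{j\ne i}=-A_{ii}K[\bt']^{-1}K_{\bt'}(t_i).
$$
So (i) follows from (\ref{admissible}). Part (ii) follows from (\ref{admissible}) and the identity $f(x)=f(\bt)^TK[\bt]^{-1}K_\bt(x)$. Finally, $a_i=\sum_jA_{ij}f(t_j)$. Under the hypothesis of (iii), this yields $a_if(t_i)\ge(A_{ii}-\sum_{j\ne i}|A_{ij}|)f(t_i)^2\ge0$.
\end{proof}

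We next record the optimality conditions for (\ref{scheme}), valid for any $K$. Let $t_1,\dots,t_n$ be the distinct sampling points. Suppose that $t_i$ occurs $N_i$ times, with mean output $\bar y_i$. Collecting terms, write
\begin{equation}\label{dual}
\fz=\sum_{i=1}^na_ik_{t_i},\qquad q:=\sum_{i=1}^n\frac{N_i}m\bigl(\bar y_i-\fz(t_i)\bigr)k_{t_i}.
\end{equation}
The derivative of the quadratic term of (\ref{scheme}) with respect to $c_j$ is $-2q(x_j)$. If $a_i\ne0$, then some $c_j$ with $x_j=t_i$ has the sign of $a_i$. Hence
\begin{equation}\label{kkt}
|q(t_i)|\le\frac\lambda2\ \mbox{ for all }i,\qquad q(t_i)=\frac\lambda2\sgn a_i\ \mbox{ if }a_i\ne0 .
\end{equation}

The maximum principle comes from applying Lemma \ref{dominance} first to $\fz$ and then to $q$.

\begin{thm}\label{maximum}
Suppose that $K[\bt]$ is nonsingular whenever the points of $\bt$ are distinct. Then $K$ is admissible if and only if
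\begin{equation}\label{maxineq}
\|\fz\|_\infty\le\max_j|y_j|
\end{equation}
for every finite sample $\bz$ in $X\times\bR$ and every $\lambda>0$.
\end{thm}
\begin{proof}
Let $K$ be admissible and $\fz\ne0$. Apply Lemma \ref{dominance}(ii) to those $t_i$ with $a_i\ne0$. We obtain an index $i$ with $a_i\ne0$ and $|\fz(t_i)|=\|\fz\|_\infty$. By symmetry we may assume $\fz(t_i)>0$. Lemma \ref{dominance}(iii) gives $a_i>0$, so (\ref{kkt}) shows that
$$
q(t_i)=\lambda/2=\max_j|q(t_j)| .
$$
By Lemma \ref{dominance}(iii) again, the coefficient of $k_{t_i}$ in $q$ is nonnegative. That is, $\fz(t_i)\le\bar y_i$, which proves (\ref{maxineq}).

Conversely, take distinct inputs $\bt$ and outputs $\vy\in\{-1,1\}^n$. Since $\cE_\bz(\fz)\le\lambda\|K[\bt]^{-1}\vy\|_1$, we have $\cz\to K[\bt]^{-1}\vy$ as $\lambda\to0$. Then (\ref{maxineq}) gives $|\vy^TK[\bt]^{-1}K_\bt(x)|\le1$. Maximizing over $\vy$ proves (\ref{admissible}).
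\end{proof}

We now estimate the capacity of $\cB$. Write $\cN_K$ and $\cN_\infty$ for covering numbers in $\|\cdot\|_K$ and $\|\cdot\|_\infty$. Two known results are used.
\begin{itemize}
\item[(a)] If a subset of a Hilbert space has covering numbers $O(\varepsilon^{-v})$ as $\varepsilon\to0$, where $v>0$, then the logarithms of the covering numbers of its closed absolutely convex hull are $O(\varepsilon^{-2v/(v+2)})$. See \cite{Carl} or \cite[Theorem 2.6.9]{VW}.
\item[(b)] There are absolute constants $a,b>0$ such that $\log N(D,aT^\circ)\le b\log N(T,D)$ for every symmetric convex body $T$ in a Euclidean space with unit ball $D$ \cite{AMS}. Here $T^\circ$ is the polar body, and $N(T,D)$ is the least number of translates of $D$ covering $T$.
\end{itemize}
The first bound in the next lemma is a standard consequence of such results; compare \cite{CHR}. The second gains a factor two in the exponent by factoring $\cB\to C(X)$ through $\cH_K$. Admissibility is not needed.

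\begin{lem}\label{entropy}
The unit balls $U_K$ of $\cH_K$ and $U_\cB$ of $\cB$ satisfy, for all $\varepsilon>0$,
$$
\log\cN_\infty(U_K,\varepsilon)\le C\varepsilon^{-2/\beta},\qquad\log\cN_\infty(U_\cB,\varepsilon)\le C\varepsilon^{-1/\beta}.
$$
\end{lem}
\begin{proof}
By (\ref{standing}), $\|k_x-k_t\|_K^2\le2C_\alpha d(x,t)^\alpha$. Therefore
\begin{equation}\label{sections}
\cN_K(\{k_x:x\in X\},\varepsilon)\le C\varepsilon^{-2/(\beta-1)},\qquad0<\varepsilon\le1 .
\end{equation}
Let $T$ be the closed absolutely convex hull of $\{k_x:x\in X\}$ in $\cH_K$. It contains $U_\cB$, and (a) gives
\begin{equation}\label{hull}
\log\cN_K(T,\varepsilon)\le C\varepsilon^{-2/\beta}.
\end{equation}
This holds for all $\varepsilon>0$, as the left side vanishes for $\varepsilon>\kappa$.

Take finitely many functions in $U_K$ whose mutual uniform distances exceed $2a\varepsilon$. They are already so separated on some finite set $F\subseteq X$. Orthogonal projection onto the span of $\{k_x:x\in F\}$ preserves their values on $F$. Within this span, let $T_F\subseteq T$ be the absolutely convex hull of $\{k_x:x\in F\}$. Its polar is $\{f:\max_F|f|\le1\}$. Applying (b) to $T_F/\varepsilon$, we see that the number of functions is at most $\cN_K(T,\varepsilon)^b$. This proves the first bound.

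For the second, use (\ref{hull}) to cover $U_\cB$ by $\exp(C\varepsilon^{-1/\beta})$ balls of $\cH_K$ of radius $\sqrt\varepsilon$. By the first bound, each of these is covered by $\exp(C\varepsilon^{-1/\beta})$ uniform balls of radius $\varepsilon$.
\end{proof}

\section{Error Analysis with the Representer Theorem}

Let $\langle u,v\rangle_m:=\frac1m\sum_ju_jv_j$, with norm $\|\cdot\|_m$. In this notation a function stands for its vector of values at $x_1,\dots,x_m$. Set
$$
\cW(\bz,\lambda):=\cE_\bz(\fz)+\lambda\|\cz\|_1-\cE_\bz(f_\rho),\qquad V(\lambda):=(\lambda m^\beta)^{-\frac2{2\beta-1}} .
$$

We use a special case of a concentration inequality of Wu, Ying and Zhou \cite{WYZ}, which is also the tool of \cite{SFZ}. Let $\mathcal G$ be a class of measurable functions of $(x,y)$ such that $|\zeta|\le B$ and $\bE\zeta^2\le B\,\bE\zeta$ for all $\zeta\in\mathcal G$. Suppose that $\log\cN_\infty(\mathcal G,\varepsilon)\le a\varepsilon^{-p}$ for all $\varepsilon>0$, where $0<p<2$. Then for $u>0$, with probability at least $1-e^{-u}$,
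\begin{equation}\label{wyz}
\bE\zeta\le\frac2m\sum_{j=1}^m\zeta(x_j,y_j)+C_{p,B}\Bigl(\Bigl(\frac am\Bigr)^{\frac2{2+p}}+\frac um\Bigr)\quad\mbox{for all }\zeta\in\mathcal G .
\end{equation}
The resulting bound on the sampling error holds whether or not $K$ is admissible.

\begin{lem}\label{sampling}
Suppose that $|y|\le M$ almost surely. With confidence $1-\delta$, we have for all $\lambda>0$
$$
\|\pi\fz-f_\rho\|_\rho^2+\|\fz-\pi\fz\|_m^2+\lambda\|\cz\|_1\le2\cW(\bz,\lambda)+C\Bigl(V(\lambda)+\frac\tau m\Bigr).
$$
\end{lem}
\begin{proof}
For $f\in\cB$ put $\zeta_f:=(\pi f(x)-y)^2-(f_\rho(x)-y)^2$. Then
\begin{equation}\label{variance}
|\zeta_f|\le4M^2,\qquad\bE\zeta_f=\|\pi f-f_\rho\|_\rho^2,\qquad\bE\zeta_f^2\le16M^2\bE\zeta_f ,
\end{equation}
and $|\zeta_f-\zeta_g|\le4M\|f-g\|_\infty$. By Lemma \ref{entropy}, inequality (\ref{wyz}) applies to $\{\zeta_f:\|f\|_\cB\le b\}$ with $p=1/\beta$ and $a=Cb^{1/\beta}$. The term $(a/m)^{2/(2+p)}$ is then a constant multiple of
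$$
\omega(b):=(bm^{-\beta})^{\frac2{2\beta+1}} .
$$
For $l\ge1$, define $b_l$ by $\omega(b_l)=l/m$, and apply (\ref{wyz}) with $b=b_l$ and $u=\tau+l$. The failure probabilities sum to less than $\delta$. Given $f$, the least $l$ with $b_l\ge\|f\|_\cB$ satisfies $l/m\le\omega(\|f\|_\cB)+1/m$. Thus, with confidence $1-\delta$,
\begin{equation}\label{uniform}
\|\pi f-f_\rho\|_\rho^2\le2\bigl(\cE_\bz(\pi f)-\cE_\bz(f_\rho)\bigr)+C_1\omega(\|f\|_\cB)+C\tau/m\quad\mbox{for all }f\in\cB .
\end{equation}
Since $|y_j|\le M$, we have $\cE_\bz(\pi f)\le\cE_\bz(f)-\|f-\pi f\|_m^2$. Young's inequality gives $C_1\omega(b)\le\lambda b+CV(\lambda)$. Taking $f=\fz$ and $b=\|\cz\|_1$ finishes the proof.
\end{proof}

We turn to the regularization error
$$
\cD(\lambda):=\inf_{g\in\cB}\cD(\lambda,g),\qquad\cD(\lambda,g):=\|g-f_\rho\|_\rho^2+\lambda\|g\|_\cB .
$$
The maximum principle allows us to restrict this infimum to functions bounded by $M$.

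\begin{lem}\label{bounded}
If $K$ is admissible and $|y|\le M$ almost surely, then
$$
\cD(\lambda)=\inf\{\cD(\lambda,g):g\in\cB,\ \|g\|_\infty\le M\}.
$$
\end{lem}
\begin{proof}
Fix $\lambda$. Let $g_N$ be the estimator (\ref{scheme}) computed from the first $N$ terms $\bz_N$ of an infinite independent sample. Then $\|g_N\|_\infty\le M$ by Theorem \ref{maximum}, and comparison with $\vc=0$ gives $\|g_N\|_\cB\le M^2/\lambda$. Balls of $\cB$ are totally bounded in $C(X)$ by Lemma \ref{entropy}. So the strong law of large numbers shows that, almost surely, $\cE_{\bz_N}\to\cE$ uniformly on every such ball. By (\ref{representer}), it follows that $\limsup_N\cD(\lambda,g_N)\le\cD(\lambda,g)$ for each $g\in\cB$.
\end{proof}

If $s>1$, then $\cP_s$ is contained in the class $\cP_1$ with $R$ replaced by $\kappa^{2s-2}R$. So upper bounds need only be proved for $s\le1$. The next lemma is the spectral truncation used in \cite{SZ}.

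\begin{lem}\label{truncation}
Let $\rho\in\cP_s$ with $0<s\le1$, and let $0<\mu\le1$. There is a function $g_\mu=L_K\varphi_\mu$ with
$$
\|g_\mu-f_\rho\|_\rho\le R\mu^s,\qquad\|\varphi_\mu\|_\rho\le R\mu^{s-1},\qquad\|g_\mu\|_K^2\le C(1+\mu^{2s-1}).
$$
In particular, $\cD(\mu^{1+s})\le(R^2+R)\mu^{2s}$.
\end{lem}
\begin{proof}
Expand $h=\sum_jh_j\phi_j$ in orthonormal eigenfunctions of $L_K$, with eigenvalues $\lambda_j\in[0,\kappa^2]$. Take $\varphi_\mu:=\sum_{\lambda_j\ge\mu}\lambda_j^{s-1}h_j\phi_j$. The squares of the three norms are
$$
\sum_{\lambda_j<\mu}\lambda_j^{2s}h_j^2,\qquad\sum_{\lambda_j\ge\mu}\lambda_j^{2s-2}h_j^2,\qquad\sum_{\lambda_j\ge\mu}\lambda_j^{2s-1}h_j^2 ,
$$
and the bounds follow.
\end{proof}

We can now prove the main theorem. Put
\begin{equation}\label{choice}
\mu_*:=m^{-\frac\beta{2\bar s\beta+1}},\qquad\lambda_*:=\mu_*^{1+\bar s}.
\end{equation}
Since $\lambda_*m^\beta=\mu_*^{-\bar s(2\beta-1)}$, we have $V(\lambda_*)=\mu_*^{2\bar s}=m^{-\gamma(s)}$.

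\begin{thm}\label{main}
Suppose that (\ref{standing}) holds, that $K$ is admissible, and that $|y|\le M$ almost surely. For each $\lambda>0$, with confidence $1-\delta$,
\begin{equation}\label{oracle}
\cE(\fz)-\cE(f_\rho)+\lambda\|\cz\|_1\le4\cD(\lambda)+C\Bigl((\lambda m^\beta)^{-\frac2{2\beta-1}}+\frac1m\log\frac2\delta\Bigr).
\end{equation}
In particular, if $\rho\in\cP_s$ for some $s>0$ and $\lambda=\lambda_*$, then with confidence $1-\delta$
\begin{equation}\label{newrate}
\cE(\fz)-\cE(f_\rho)\le C\Bigl(m^{-\frac{2\bar s(\alpha+\eta)}{2\bar s(\alpha+\eta)+\eta}}+\frac1m\log\frac2\delta\Bigr).
\end{equation}
\end{thm}
\begin{proof}
By Lemma \ref{bounded}, there is a nonrandom $g\in\cB$ with $\pi g=g$ and $\cD(\lambda,g)\le\cD(\lambda)+1/m$. Bernstein's inequality and (\ref{variance}) give, with confidence $1-\delta$,
$$
\cE_\bz(g)-\cE_\bz(f_\rho)\le2\|g-f_\rho\|_\rho^2+C\tau/m .
$$
Hence $\cW(\bz,\lambda)\le2\cD(\lambda)+C\tau/m$ by (\ref{representer}). Theorem \ref{maximum} gives $\pi\fz=\fz$, so (\ref{oracle}) follows from Lemma \ref{sampling}. Lemma \ref{truncation} with $\mu=\mu_*$ then yields (\ref{newrate}).
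\end{proof}

We add two remarks. First, $s$ need not be known. Choose $\lambda$ from the data so as to minimize $2\cE_\bz(\fz)+C_1\omega(\|\cz\|_1)$ to within $1/m$; the constant $C_1$ does not depend on $s$ or $R$. Applying (\ref{uniform}) and comparing with $\lambda_*$ shows that (\ref{newrate}) holds for this choice too.

Second, for a continuous kernel, the upper bounds here and in Section 5 use (\ref{standing}) only through (\ref{hull}). They therefore hold with any $\beta>1$ for which (\ref{hull}) is true. Estimates of that form for smoother dictionaries are given in \cite{SX}.

\section{Lower Bounds and Saturation}

In this section $K$ is admissible. By (\ref{sections}), among any $n\ge2$ sections $k_{t_i}$ there are two at squared distance $O(n^{1-\beta})$. We call $\beta$ {\it sharp} for $K$ if this order is attained, that is, if there is $c_0>0$ such that
\begin{equation}\label{sharp}
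\max_{t_1,\dots,t_n\in X}\ \min_{i\ne j}\|k_{t_i}-k_{t_j}\|_K^2\ge c_0n^{1-\beta}\quad\mbox{for all }n\ge2 .
\end{equation}
Here are some examples.
\begin{itemize}
\item[--] The exponential kernel on $[0,1]$, and the Brownian bridge kernel on a nondegenerate compact subinterval of $(0,1)$, are admissible \cite{SZH}. They have $\alpha=\eta=1$, and equally spaced points show that $\beta=2$ is sharp.
\item[--] For arbitrary $\alpha,\eta>0$, let
\begin{equation}\label{star}
X_1:=\bN\cup\{\infty\},\qquad d(i,j):=\min\{i,j\}^{-1/\eta}\ \ (i\ne j),\qquad K(i,j):=1+\delta_{ij}\,i^{1-\beta},
\end{equation}
with $\infty^{1-\beta}:=0$. Conditions (\ref{standing}) and (\ref{sharp}) are immediate. The quadratic form $(\sum c_i)^2+\sum i^{1-\beta}c_i^2$ vanishes only at zero, so each $K[\bt]$ is nonsingular. If $x\in\bt$ or $\infty\in\bt$, then $K[\bt]^{-1}K_\bt(x)$ is a coordinate vector. Otherwise its entries are $t_i^{\beta-1}/(1+\sum_jt_j^{\beta-1})$. Thus $K$ is admissible.
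\end{itemize}

The first step converts pairwise separation into a bound on an inverse kernel matrix. The trace identity in the proof is a signed form of Foster's identity for electrical networks \cite{Foster}.

\begin{lem}\label{design}
If $\beta$ is sharp, there are $\kappa_0,C_0>0$ such that, for every $n$, some distinct points $\bt=(t_1,\dots,t_n)$ satisfy
$$
\min_{i,j}K(t_i,t_j)\ge\kappa_0,\qquad\max_i\sum_j\bigl|(K[\bt]^{-1})_{ij}\bigr|\le C_0n^{\beta-1}.
$$
\end{lem}
\begin{proof}
The kernel is continuous and positive on the diagonal. By compactness, there are $\kappa_0>0$ and a finite cover of $X$, by $n_0$ sets say, such that $K\ge\kappa_0$ on $U\times U$ for each set $U$ of the cover. Apply (\ref{sharp}) with $2n_0n$ points, and keep $2n$ of them that lie in a single $U$. For these points, $\|k_{t_i}\|_K^2$ and $\|k_{t_i}\pm k_{t_j}\|_K^2$, $i\ne j$, are all at least
$$
r:=\min\{c_0,\kappa_0\}(2n_0n)^{1-\beta}.
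$$
Let $A$ be the inverse of their kernel matrix. By Lemma \ref{dominance}(i), $e_i:=A_{ii}-\sum_{j\ne i}|A_{ij}|\ge0$. Therefore
\begin{align*}
2n=\sum_{i,j}A_{ij}K(t_i,t_j)&=\sum_{i<j}|A_{ij}|\,\|k_{t_i}+\sgn(A_{ij})k_{t_j}\|_K^2+\sum_ie_i\|k_{t_i}\|_K^2\\
&\ge r\Bigl(\sum_{i<j}|A_{ij}|+\sum_ie_i\Bigr)\ge\frac r2\tr A .
\end{align*}
So at least $n$ diagonal entries of $A$ are at most $4/r$. Keep $n$ of the corresponding points. The number $1/A_{ii}$ is the squared distance from $k_{t_i}$ to the span of the other sections, so removing points cannot increase $A_{ii}$. By Lemma \ref{dominance}(i), the new inverse matrix has absolute row sums at most $8/r$.
\end{proof}

The next lemma shows that the scheme fits a fixed fraction of the noise on these points. In part (b) this happens for every $\lambda$, because a good approximation to $f_\rho$ must keep almost all its coefficients positive.

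\begin{lem}\label{noise}
Let $\beta$ be sharp and $s>0$. Let $n=n(m)\to\infty$ with $n\log n=o(m)$. There are $c>0$ and measures $\rho=\rho_m\in\cP_s$ such that, with probability tending to one, $\|\fz-f_\rho\|_\rho^2\ge cn/m$ holds
\begin{itemize}
\item[(a)] for all $0<\lambda\le cm^{-1/2}n^{1/2-\beta}$;
\item[(b)] for all $\lambda>0$, provided that $n^{2\beta+1}\le m$.
\end{itemize}
\end{lem}
\begin{proof}
Let $\rho_X$ be uniform on the points of Lemma \ref{design}, and let $A:=K[\bt]^{-1}$. Put $l:=\lceil s\rceil$, $\sigma:=M/2$, and
$$
f_\rho:=c_1L_K^l1,\qquad y:=f_\rho(x)+\sigma\xi ,
$$
where $\xi$ is an independent uniform random sign. The operator $L_K$ has norm at most $\kappa^2$ on both $L^2_{\rho_X}$ and $C(X)$. So $\rho\in\cP_s$ if the constant $c_1>0$ is small. Moreover,
$$
f_\rho=\sum_ib_ik_{t_i}\quad\mbox{with}\quad b_i\ge b_0/n,\qquad b_0:=c_1\kappa_0^{l-1}.
$$

By Chernoff's bound, with probability tending to one the multiplicities satisfy $m/(2n)\le N_i\le2m/n$ for all $i$. Condition on such inputs. The variables
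$$
w_i:=\sqrt{N_i}\,(\bar y_i-f_\rho(t_i))/\sigma
$$
are independent normalized sums of random signs. For $J\subset\{1,\dots,n\}$, let $S_J$ be the space of those $v\in\bR^n$ for which $\sum_j\sqrt{N_j}v_jK(t_j,t_i)$ takes the same value at all $i\notin J$. As $K[\bt]$ is nonsingular, $\dim S_J\le|J|+1$. We claim that there is an absolute constant $\varepsilon>0$ such that, with probability tending to one,
\begin{equation}\label{far}
\operatorname{dist}(w,S_J)\ge\sqrt n/2\quad\mbox{whenever }|J|=\lfloor\varepsilon n\rfloor .
\end{equation}

Since $\bE w_i^2=1$ and $\bE w_i^4\le3$, Chebyshev's inequality gives $\|w\|_2^2\ge n/2$ with probability at least $1-8/n$. Let $P_J$ be the orthogonal projection onto $S_J$, and let $g$ be an independent standard Gaussian vector. Using $\bE e^{u\cdot w}\le e^{\|u\|_2^2/2}$, we get
$$
\bE e^{\|P_Jw\|_2^2/4}=\bE e^{P_Jg\cdot w/\sqrt2}\le\bE e^{\|P_Jg\|_2^2/4}=2^{(\dim S_J)/2}.
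$$
So the probability that $\|P_Jw\|_2^2>n/4$ for some $J$ as in (\ref{far}) is at most $(e/\varepsilon)^{\varepsilon n}2^{(\varepsilon n+1)/2}e^{-n/16}$. This tends to zero for small $\varepsilon$, and the claim follows.

Assume (\ref{far}), and suppose that $\|\fz-f_\rho\|_\rho^2<\theta n/m$ for some $\lambda$, where
$$
\theta:=\min\{\sigma^2/32,\ \varepsilon b_0^2/C_0^2\}.
$$
Put $v_i:=\sqrt{N_i}(\bar y_i-\fz(t_i))/\sigma$. The function in (\ref{dual}) is then $q=\frac\sigma m\sum_i\sqrt{N_i}v_ik_{t_i}$. Also,
$$
\|w-v\|_2^2\le2m\sigma^{-2}\|\fz-f_\rho\|_\rho^2<n/16 .
$$
By (\ref{far}), $\|v\|_2>\sqrt n/4$, and $v$ lies in none of the spaces $S_J$ with $|J|=\lfloor\varepsilon n\rfloor$. We derive a contradiction in each case.

(a) The coefficient vector of $q$ is $Aq(\bt)$. By (\ref{kkt}) and Lemma \ref{design}, $\max_i|v_i|\le C\lambda\sqrt m\,n^{\beta-1/2}$. This is at most $1/4$ if $c$ is small, which contradicts $\|v\|_2>\sqrt n/4$.

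(b) The symmetric matrix $A$ has spectral norm at most $C_0n^{\beta-1}$. Since $n/m\le n^{-2\beta}$, the coefficients in (\ref{dual}) satisfy
$$
\sum_i(a_i-b_i)^2\le C_0^2n^{2\beta-2}\cdot n\|\fz-f_\rho\|_\rho^2\le C_0^2\theta/n\le\varepsilon b_0^2/n .
$$
Each index with $a_i\le0$ contributes at least $b_0^2/n^2$, so there are at most $\varepsilon n$ such indices. At all other indices, $q(t_i)=\lambda/2$ by (\ref{kkt}). Hence $v\in S_J$ for some $J$ with $|J|=\lfloor\varepsilon n\rfloor$, a contradiction.
\end{proof}

\begin{thm}\label{lower}
Let $K$ be any admissible kernel satisfying (\ref{standing}) and (\ref{sharp}).
\begin{itemize}
\item[(i)] Let $0<s\le1$. For every $m$ and every algorithm $\bz\mapsto f_\bz$, there is $\rho\in\cP_s$ such that $\|f_\bz-f_\rho\|_\rho^2\ge cm^{-\gamma(s)}$ with probability at least $1/8$.
\item[(ii)] Let $s\ge1$. There are measures $\rho=\rho_m\in\cP_s$ such that, with probability tending to one,
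$$
\inf_{\lambda>0}\|\fz-f_\rho\|_\rho^2\ge cm^{-\gamma(1)}.
$$
\end{itemize}
\end{thm}
\begin{proof}
Part (ii) is Lemma \ref{noise}(b) with $n=\lfloor m^{1/(2\beta+1)}\rfloor$.

For (i) we use Assouad's method \cite{Tsy}. Let $n:=\lceil m^{1/(2s\beta+1)}\rceil$, and let $\rho_X$ be uniform on the points of Lemma \ref{design}. Then $L_K$ acts as $K[\bt]/n$, whose eigenvalues are at least $n^{-\beta}/C_0$. Put $a:=c_1n^{-s\beta}$ with $c_1:=\min\{M/4,RC_0^{-s}\}$. For $\epsilon\in\{-1,1\}^n$, let $y\in\{-M,M\}$ have conditional mean $a\epsilon_i$ at $t_i$. All these measures lie in $\cP_s$.

If two sign vectors differ in one coordinate, the Kullback--Leibler divergence between the laws of $\bz$ is at most $4ma^2/(nM^2)\le1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. Let $F$ be the fraction of indices with $\epsilon_if_\bz(t_i)\le0$. Averaging over $\epsilon$ gives $\bE F\ge1/4$. So for some $\epsilon$ we have $F\ge1/8$ with probability at least $1/8$. Finally, $\|f_\bz-f_\rho\|_\rho^2\ge a^2F$.
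\end{proof}

Thus $m^{-\gamma(s)}$ is the exact worst-case rate of (\ref{scheme}) over $\cP_s$ for every $s>0$. Part (ii) parallels the saturation of kernel ridge regression \cite{LZL}, although it arises here from the sign pattern of the coefficients.

\section{Error Analysis without the Representer Theorem}

We now assume only (\ref{standing}). Both (\ref{representer}) and the maximum principle may fail, so we must bound $\cW(\bz,\lambda)$ and $\|\fz-\pi\fz\|_\rho$ by other means. The next lemma serves both purposes. Its proof uses offset symmetrization, as in \cite{LRS}.

\begin{lem}\label{transfer}
With confidence $1-\delta$, every function $u=(|f|-a)_+$ with $f\in\cH_K$ and $a\ge0$ satisfies
$$
\|u\|_\rho^2\le3\|u\|_m^2+C\tau\|f\|_K^2/m .
$$
\end{lem}
\begin{proof}
By homogeneity, it suffices to treat $\cU:=\{(|f|-a)_+:\|f\|_K\le1,\ 0\le a\le\kappa\}$. This class contains $0$ and is bounded by $\kappa$. Since $\beta>1$, Lemma \ref{entropy} gives $\int_0^\kappa\sqrt{\log\cN_\infty(\cU,\varepsilon)}\,d\varepsilon<\infty$.

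Fix the inputs $\bx$. For independent random signs $\epsilon_j$, put
$$
Z(\bx,\epsilon):=\sup_{u\in\cU}\sum_j(2\epsilon_j-1)u(x_j)^2,\qquad\cU_r:=\Bigl\{u\in\cU:\sum_ju(x_j)^2\le r^2\Bigr\}.
$$
For $u,v\in\cU_r$ we have $\sum_j(u(x_j)^2-v(x_j)^2)^2\le4r^2\|u-v\|_\infty^2$. Dudley's inequality in tail form \cite[Theorem 8.1.6]{Ver} therefore gives, for $w\ge1$,
$$
\Pr\Bigl\{\sup_{u\in\cU_r}\sum_j\epsilon_ju(x_j)^2>C_2rw\Bigr\}\le2e^{-w^2}.
$$
Apply this for each $l\ge0$, with $r=r_l:=2^{l+3}C_2w$ and with $2^lw$ in place of $w$. Outside an event of probability $4e^{-w^2}$, we obtain $2\sum_j\epsilon_ju(x_j)^2\le r_l^2/4$ on $\cU_{r_l}$ for all $l$. Since $r_l^2/4=r_{l-1}^2$, the sum defining $Z$ is then nonpositive outside $\cU_{r_0}$, and $Z\le16C_2^2w^2$. It follows that $\bE_\epsilon e^{2cZ}\le C$ for a small $c$, uniformly in $\bx$.

Let $Y:=m\sup_{u\in\cU}(\|u\|_\rho^2-3\|u\|_m^2)$, and let $\bx'$ be an independent copy of $\bx$. Jensen's inequality, random exchange of $x_j$ with $x_j'$, and the Cauchy--Schwarz inequality give
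\begin{align*}
\bE e^{cY}&\le\bE\exp\Bigl(c\sup_{u\in\cU}\sum_j\bigl[2\epsilon_j\bigl(u(x_j')^2-u(x_j)^2\bigr)-u(x_j')^2-u(x_j)^2\bigr]\Bigr)\\
&\le\bE e^{cZ(\bx',\epsilon)+cZ(\bx,-\epsilon)}\le\bE e^{2cZ}\le C .
\end{align*}
Markov's inequality completes the proof.
\end{proof}

To bound $\cW$, we compare $\cz$ with the coefficients of a ridge estimator. This is the stepping stone idea used in \cite{GS}; see also \cite{WGL}. We apply it to noiseless data.

\begin{lem}\label{stone}
Let $\rho\in\cP_s$ with $0<s\le1$, and let $\lambda=\mu^{1+s}$ with $0<\mu\le1$.
\begin{itemize}
\item[(a)] If $s\le1/2$, then $\bE\,\cW(\bz,\lambda)\le C\mu^{2s}$.
\item[(b)] If $\mu\ge1/m$, then $\cW(\bz,\lambda)\le C\tau(\mu^{2s}+1/m)$ with confidence $1-\delta$.
\end{itemize}
\end{lem}
\begin{proof}
Let $G:=\frac1m(K(x_i,x_j))_{i,j}$, and put
$$
e:=\mu(G+\mu I)^{-1}f_\rho(\bx),\qquad\vc:=\frac e{m\mu},\qquad\xi_j:=y_j-f_\rho(x_j).
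$$
The function $\sum_jc_jk_{x_j}$ takes the values $f_\rho(\bx)-e$ on the sample, and $\|\vc\|_1\le\|e\|_m/\mu$. Hence
\begin{equation}\label{wbound}
\cW(\bz,\lambda)\le\|e\|_m^2+2\langle e,\xi\rangle_m+\mu^s\|e\|_m .
\end{equation}
Take $g_\mu$ from Lemma \ref{truncation}. Since $\mu(G+\mu I)^{-1}$ is a symmetric contraction,
\begin{equation}\label{ebound}
\|e\|_m\le\|f_\rho-g_\mu\|_m+\mu\sup\{\langle v,g_\mu\rangle_m:\|(G+\mu I)v\|_m\le1\}.
\end{equation}
For such $v$, let $f_v:=\frac1m\sum_jv_jk_{x_j}$. Then $f_v(\bx)=Gv$ and $\|f_v\|_K^2=\langle v,Gv\rangle_m$. Expanding $\|(G+\mu I)v\|_m^2$ shows that $\|f_v\|_m\le1$ and $\|f_v\|_K^2\le1/\mu$. Moreover,
$$
\langle v,g_\mu\rangle_m=\langle f_v,g_\mu\rangle_K=\int_Xf_v\varphi_\mu\,d\rho_X .
$$

(a) The middle expression is at most $\mu^{-1/2}\|g_\mu\|_K\le C\mu^{s-1}$. Thus $\bE\|e\|_m^2\le C\mu^{2s}$ by (\ref{ebound}). Since $e$ depends only on $\bx$, we have $\bE\langle e,\xi\rangle_m=0$, and (\ref{wbound}) gives the claim.

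(b) By Lemma \ref{transfer} with $a=0$, with confidence $1-\delta$ every such $v$ satisfies
$$
\|f_v\|_\rho^2\le3+C\tau/(m\mu)\le C\tau .
$$
The supremum in (\ref{ebound}) is then at most $C\sqrt\tau\mu^{s-1}$. Next, $(f_\rho-g_\mu)^2\le C(1+\mu^{2s-1})$, so Bernstein's inequality gives
$$
\|f_\rho-g_\mu\|_m^2\le2R^2\mu^{2s}+C(1+\mu^{2s-1})\tau/m .
$$
Hence $\|e\|_m^2\le C\tau(\mu^{2s}+1/m)$. Conditionally on $\bx$, Hoeffding's inequality gives $\langle e,\xi\rangle_m\le M\|e\|_m\sqrt{2\tau/m}$ with confidence $1-\delta$. Substituting into (\ref{wbound}) proves (b).
\end{proof}

Let $s_0:=1-\frac1{2\beta}\in(\frac12,1)$, and define
$$
\tilde\gamma(s):=\begin{cases}s,&0<s\le\frac12,\\[2pt]\frac12+\frac{(2s-1)\beta}{2s\beta+1},&\frac12<s<s_0,\\[2pt]\gamma(s),&s\ge s_0 .\end{cases}
$$
Since $\tilde\gamma(s)\ge\min\{s,\frac12\}$, this always exceeds the exponent in (\ref{oldrate}).

\begin{thm}\label{general}
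Let $K$ be any symmetric positive semi-definite kernel satisfying (\ref{standing}), and let $\rho\in\cP_s$ with $s>0$.
\begin{itemize}
\item[(i)] If $\lambda=\lambda_*$, then $\bE\|\pi\fz-f_\rho\|_\rho^2\le Cm^{-\gamma(s)}$.
\item[(ii)] Take $\lambda=m^{-(1+s)/2}$ if $s\le1/2$, and $\lambda=\lambda_*$ otherwise. Then with confidence $1-\delta$
$$
\cE(\fz)-\cE(f_\rho)\le Cm^{-\tilde\gamma(s)}\Bigl(\log\frac2\delta\Bigr)^{5/2}.
$$
\end{itemize}
\end{thm}
\begin{proof}
We may assume $s\le1$. If $s>1/2$, then $\mu_*\ge1/m$. So Lemma \ref{stone}, after integrating the tail bound in case (b), gives $\bE\,\cW(\bz,\lambda_*)\le C\mu_*^{2s}$ for every $s$. Integrating the tail bound of Lemma \ref{sampling} proves (i).

In (ii) we have $\lambda=\mu^{1+s}$, where $\mu=m^{-1/2}$ if $s\le1/2$ and $\mu=\mu_*$ otherwise. In both cases $\mu\ge\max\{\mu_*,1/m\}$, so $V(\lambda)$ and $1/m$ are at most $\mu^{2s}$. By Lemmas \ref{sampling} and \ref{stone}(b), with confidence $1-\delta$,
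$$
\|\pi\fz-f_\rho\|_\rho^2+\|\fz-\pi\fz\|_m^2+\lambda\|\cz\|_1\le\Delta^2:=C\tau\mu^{2s}.
$$
In particular, $\max_j|\fz(x_j)|\le M+\sqrt m\,\Delta\le C\sqrt m\,\Delta$. Therefore
$$
\|\fz\|_K^2=\sum_j(\cz)_j\fz(x_j)\le C\sqrt m\,\Delta^3/\lambda .
$$
Apply Lemma \ref{transfer} to $|\fz-\pi\fz|=(|\fz|-M)_+$. With the triangle inequality, it gives
$$
\|\fz-f_\rho\|_\rho^2\le C\Delta^2+\frac{C\tau\Delta^3}{\lambda\sqrt m}\le C\tau^{5/2}\bigl(\mu^{2s}+m^{-1/2}\mu^{2s-1}\bigr).
$$
As $\mu_*\ge m^{-1/2}$ when $s\ge s_0$ and $\mu_*\le m^{-1/2}$ otherwise, this is the stated bound.
\end{proof}

Finally, we show that the threshold $s_0$ cannot be lowered, and that the exponent in (ii) is exact for $s\le1/2$.

\begin{prop}\label{counter}
For all $\alpha,\eta>0$ there are $X$ and $K$ satisfying (\ref{standing}) with the following property. For each $0<s<s_0$ there are $c>0$ and $\gamma'<\gamma(s)$ such that, for all large $m$,
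$$
\inf_{\lambda>0}\ \sup_{\rho\in\cP_s}\Pr\bigl\{\|\fz-f_\rho\|_\rho^2\ge cm^{-\gamma'}\bigr\}\ge c .
$$
If $s\le1/2$, one may take $\gamma'=s$.
\end{prop}
\begin{proof}
Let $X_2:=\{0,1,\frac12,\frac14,\dots\}^2\subset\bR^2$, with the kernel $K(x,t):=x\cdot t$ and the metric $|x-t|^{\min\{1,1/\alpha\}}$. Its covering numbers are $O(\log^2(2/r))$, so it satisfies (\ref{standing}). Let $X$ be the disjoint union of $X_2$ and the space $X_1$ of (\ref{star}), with distance $2$ and $K=0$ between the two parts.

Write $\lambda=\mu^{1+s}$, and put $c_1:=\min\{M,R\}/2$. Below, $u$ and $v$ are integer powers of $2$, $\theta:=c_1u^{2s}$, and $c_2>0$ is a small constant.

{\it Case 1: $\mu\le c_2m^{-1/2}$.} Choose $u$ and $v$ so that
$$
8\lambda\le\theta u^2\le128\lambda,\qquad m^{1/4}u\le v<2m^{1/4}u .
$$
Then $u^2$ is comparable to $\mu$. If $c_2$ is small, the points
$$
t_0:=(u,0),\qquad t_1:=(2u,v),\qquad t_2:=(0,1)
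$$
lie in $X_2$. Give them the masses $1-2/m$, $1/m$ and $1/m$. Let $y=f_\rho(x)$ with $f_\rho:=\theta u^{-2}k_{t_0}$, so that the outputs are $\theta$, $2\theta$ and $0$.

We have $f_\rho=L_K\varphi$, where $\varphi$ is supported at $t_0$ and $\|\varphi\|_\rho\le2\theta u^{-2}$ for $m\ge4$. H\"older's inequality in the eigenbasis gives
$$
\|L_K^{1-s}\varphi\|_\rho\le\|f_\rho\|_\rho^{1-s}\|\varphi\|_\rho^s\le2\theta u^{-2s}\le R .
$$
So $\rho\in\cP_s$.

With probability $(1-2/m)^{m-1}\ge c$, the sample contains $t_1$ exactly once and misses $t_2$. On this event $\fz=a_0k_{t_0}+a_1k_{t_1}$, and
\begin{equation}\label{three}
\fz(t_0)=u^2(a_0+2a_1),\qquad\fz(t_1)=2\fz(t_0)+v^2a_1,\qquad\fz(t_2)=va_1 .
\end{equation}
Comparison with $f_\rho$ shows that the minimum in (\ref{scheme}) is at most $\lambda\theta u^{-2}\le\theta^2/8$. Hence $|\fz(t_0)-\theta|\le\theta/2$.

If $a_0\le0$, then (\ref{three}) gives $a_1\ge\theta/(4u^2)$. If $a_0>0$, then (\ref{dual}) and (\ref{kkt}) give
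$$
\frac{v^2}m\bigl(2\theta-\fz(t_1)\bigr)=q(t_1)-2q(t_0)\le-\frac\lambda2 .
$$
By (\ref{three}), it follows that
$$
a_1\ge\frac{m\lambda}{2v^4}-\frac\theta{v^2}\ge\bigl(2^{-12}-m^{-1/2}\bigr)\frac\theta{u^2}.
$$
In either case, for large $m$ the point $t_2$ alone yields
\begin{equation}\label{extrapolation}
\|\fz-f_\rho\|_\rho^2\ge v^2a_1^2/m\ge cm^{-1/2}\mu^{2s-1}.
\end{equation}

{\it Case 2: $\mu>c_2m^{-1/2}$.} Choose $u\le1$ with $u^2$ comparable to $m^{-1/2}$ and $2\theta u^2\le\lambda$. Let $\rho\in\cP_s$ be the point mass at $x=(u,0)$, $y=\theta$. Then $\fz=0$, and the error is $\theta^2\ge cm^{-s}$.

Note that $s<s_0$ implies $s<\gamma(s)$ and $\tilde\gamma(s)<\gamma(s)$. If $s\le1/2$, the bound (\ref{extrapolation}) is also at least $cm^{-s}$, and we are done.

If $1/2<s<s_0$, fix $0<\varepsilon<\gamma(s)-\tilde\gamma(s)$. For $\mu\ge m^{-\varepsilon}\mu_*$, the two cases give an error of at least $c\min\{m^{-s},m^{-\tilde\gamma(s)-\varepsilon}\}$. For $\mu<m^{-\varepsilon}\mu_*$, put $n:=\lfloor m^{1-\gamma(s)+\varepsilon/\beta}\rfloor$. Then (\ref{choice}) gives
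$$
\lambda\sqrt m\,n^{\beta-1/2}\le m^{-\varepsilon/(2\beta)}\to0 .
$$
So Lemma \ref{noise}(a), applied on $X_1$, gives an error of at least $cm^{-\gamma(s)+\varepsilon/\beta}$. All three exponents are smaller than $\gamma(s)$, which completes the proof.
\end{proof}

Theorem \ref{main} and Proposition \ref{counter} show that, for $s<s_0$, the linear representer theorem improves the worst-case rate of the scheme by a power of $m$. For kernels that are not admissible, we have not determined the exact exponent of the untruncated estimator in the range $1/2<s<s_0$. It is at least $\tilde\gamma(s)$ and strictly less than $\gamma(s)$.

\end{document}
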